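# A short proof of the minimax bias property of generalized M-scales in linear regression

Claude

*Autonomous unpublished manuscript*

**Abstract**

Van Aelst, Willems and Zamar (2013) showed that a generalized M-scale has minimax bias when its regression coefficients are chosen to minimize the scale itself. Their theorem assumes symmetric unimodal errors, monotonicity conditions on the loss and the initial scale, and competing regression fits that exact inliers do not move. We prove the whole theorem from one sandwich inequality, under a subset of their assumptions. The explosion half needs none of these conditions, and the proof makes no use of contamination at infinity. A tail comparison from the same proof verifies the conditions on the initial scale for M-scales and least trimmed squares scales together.

*Keywords:* robust scale, maxbias, explosion bias, implosion bias, stochastic order

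*2020 MSC:* 62F35, 62J05

## 1. Introduction

A residual scale estimator in linear regression can be inflated by outliers and deflated by inliers. How far it moves depends on the regression fit that supplies the residuals. It is therefore natural to ask which fit gives the scale estimator the smallest maximum bias (maxbias).

Maxbias theory is well developed for the regression coefficients. See Martin, Yohai and Zamar (1989), Yohai and Zamar (1993), Berrendero and Zamar (2001) and Berrendero, Mendes and Tyler (2007). Minimax bias estimation of scale was treated by Martin and Zamar (1989) and, with unknown location, by Martin and Zamar (1993). For the residual scale in regression, the question was answered by Theorem 2 of Van Aelst, Willems and Zamar (2013), henceforth VWZ: within the class of generalized M-scales, the best coefficients are those that minimize the scale. Theirs is the only proof of this theorem that we know.

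VWZ compute both extreme values of the optimal scale. They use three chains of inequalities, two for contamination at infinity and one for contamination at zero, and then identify the optimal coefficients under the latter. We show that only one of these four steps is needed. The optimal scale lies below each competitor at every distribution, which settles explosion and one direction of implosion. The other direction is a lower bound that is due to VWZ (their display (35)) and is proved in full below.

We obtain that bound by comparing the tails of absolute residuals, using the one-dimensional case of the inequality of Anderson (1955). The same comparison replaces the two separate lemmas with which VWZ check their conditions on the initial scale. Ordering absolute deviations stochastically is a classical device. Bickel and Lehmann (1976) base their notion of dispersion on it, and Yohai and Zamar (1993) and Berrendero and Zamar (2001) apply it to regression maxbias.

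We first fix the notation. An observation is $(y,\mathbf z^t)^t\in\mathbb R^p$, and $\mathbf x=(1,\mathbf z^t)^t$. Under the central distribution $H_0$,
$$y=\mathbf x^t\boldsymbol\beta_0+\sigma_0u,$$
where $u$ has distribution $F_0$ and is independent of $\mathbf z$. As in VWZ, we work in the normalization $\boldsymbol\beta_0=\mathbf 0$, $\sigma_0=1$, which is no restriction for equivariant functionals. The residual at $\mathbf v\in\mathbb R^p$ is $r(\mathbf v)=y-\mathbf x^t\mathbf v$. For a fixed $0\le\epsilon\le1/2$, put
$$\mathcal H_\epsilon=\{(1-\epsilon)H_0+\epsilon H^*:\ H^*\text{ an arbitrary distribution}\}.$$
With $\Delta$ denoting a point mass, put
$$H^0_\epsilon=(1-\epsilon)H_0+\epsilon\Delta_{(0,\mathbf 0)},\qquad H^\infty_\epsilon=(1-\epsilon)H_0+\epsilon\Delta_{(\infty,\mathbf 0)}.$$
VWZ count the formal distribution $H^\infty_\epsilon$ as a member of $\mathcal H_\epsilon$. Our theorem holds with or without this convention.

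Given a loss function $\rho$ with $b=E_{F_0}\rho(u)>0$ and an initial scale $\hat s(H;\mathbf v)$, let
$$Q(H;\mathbf v_1,\mathbf v_2)=\hat s(H;\mathbf v_1)\sqrt{\frac1b\,E_H\,\rho\!\left(\frac{r(\mathbf v_2)}{\hat s(H;\mathbf v_1)}\right)}.\tag{1}$$
This is the function $g_{GM}$ of VWZ. If $\hat s$ equals $0$ or $\infty$, we give $Q$ the same value. The *generalized M-scale* based on two regression functionals $\tilde{\boldsymbol\beta}$ and $\hat{\boldsymbol\beta}$ is
$$\hat\sigma(H)=Q\big(H;\tilde{\boldsymbol\beta}(H),\hat{\boldsymbol\beta}(H)\big).\tag{2}$$
For a set $V\subseteq\mathbb R^p\times\mathbb R^p$ that contains $(\mathbf 0,\mathbf 0)$, the *minimized scale* is
$$\sigma_V(H)=\inf_{(\mathbf v_1,\mathbf v_2)\in V}Q(H;\mathbf v_1,\mathbf v_2).\tag{3}$$

The following assumptions are those of VWZ, except that we drop their differentiability requirement from (A1).

**(A1)** $\rho$ is even, bounded and nondecreasing on $[0,\infty]$, and $\rho(0)=0$.

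**(A2)** $F_0$ has an even, continuous density $f_0$ that decreases strictly on $[0,\infty)$.

**(A3)** The function $g(s)=s^2E_{F_0}\rho(u/s)$ is nondecreasing on $(0,\infty)$.

**(A4)** For all $H\in\mathcal H_\epsilon$ and $\mathbf v\in\mathbb R^p$,

- (i) $\hat s(H^0_\epsilon;\mathbf 0)\le\hat s(H;\mathbf v)$,
- (ii) $\hat s(H;\mathbf 0)\le\hat s(H^\infty_\epsilon;\mathbf v)$.

The main special cases are as follows.

**Example 1 (M- and S-scales).** For a loss $\rho_0$ as in (A1) and a constant $b_0>0$, the M-scale (Huber, 1964) is
$$\hat s(H;\mathbf v)=\inf\{s>0:\ E_H\rho_0(r(\mathbf v)/s)\le b_0\}.$$
It is the root of $E_H\rho_0(r(\mathbf v)/s)=b_0$ whenever this equation has a unique root. Its infimum over $\mathbf v$ is the S-scale of Rousseeuw and Yohai (1984).

**Example 2 (LTS-scales).** Let $q_{H,\mathbf v}$ be the quantile function of $|r(\mathbf v)|$ under $H$. The least trimmed squares (LTS) scale (Rousseeuw, 1984), with trimming fraction $0<\alpha<1$ and consistency factor $c_\alpha>0$, is given by
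$$\hat s^2(H;\mathbf v)=c_\alpha\int_0^{1-\alpha}q^2_{H,\mathbf v}(w)\,dw.$$
Thus $r^2(\mathbf v)$ is integrated over the fraction $1-\alpha$ of the mass where it is smallest, with any atom at the cutoff split.

**Example 3 (τ- and MM-scales).** Let $\hat s$ be an M-scale. VWZ then call (2) an extended one-step M-scale, and a one-step M-scale if $\tilde{\boldsymbol\beta}=\hat{\boldsymbol\beta}$. For $V=\mathbb R^p\times\mathbb R^p$, (3) is their MM-scale, which is associated with the regression estimator of Yohai (1987). For the diagonal $V=\{(\mathbf v,\mathbf v):\mathbf v\in\mathbb R^p\}$, it is the τ-scale of Yohai and Zamar (1988).

Section 2 states the minimax theorem. Section 3 applies it to the examples and recovers the explicit maxbias formulas. All proofs are in Section 4, the Appendix.

## 2. Maxbias and optimality of the minimized scale

Explosion and implosion of the scale (2) are measured by
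$$\sigma^+(\epsilon)=\sup_{H\in\mathcal H_\epsilon}\hat\sigma(H),\qquad\sigma^-(\epsilon)=\inf_{H\in\mathcal H_\epsilon}\hat\sigma(H),$$
and its maxbias is $B(\epsilon)=\max\{\log\sigma^+(\epsilon),-\log\sigma^-(\epsilon)\}$. We write $\sigma_V^+(\epsilon)$, $\sigma_V^-(\epsilon)$ and $B_V(\epsilon)$ for the same quantities computed from $\sigma_V$.

**Theorem 1.** *Let $V$ contain $(\mathbf 0,\mathbf 0)$, and let $(\tilde{\boldsymbol\beta},\hat{\boldsymbol\beta})$ be any map from $\mathcal H_\epsilon$ into $V$.*

*(a) We have $\sigma_V^+(\epsilon)\le\sigma^+(\epsilon)$.*

*(b) If (A1)–(A3) and (A4)(i) hold, and $\tilde{\boldsymbol\beta}(H^0_\epsilon)=\hat{\boldsymbol\beta}(H^0_\epsilon)=\mathbf 0$, then*
$$\sigma_V^-(\epsilon)=\sigma^-(\epsilon)=Q(H^0_\epsilon;\mathbf 0,\mathbf 0),$$
*and consequently $B_V(\epsilon)\le B(\epsilon)$.*

Theorem 2 of VWZ follows by taking $V=\mathbb R^p\times\mathbb R^p$. Their optimal pair $(\tilde{\boldsymbol\beta}^{opt}(H),\hat{\boldsymbol\beta}^{opt}(H))$ is by definition a minimizer of $Q(H;\cdot,\cdot)$, so its generalized M-scale is $\sigma_V(H)$. Their two conclusions are then the inequality in (a) and the first equality in (b).

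The proof consists in establishing, under the conditions of (b), the sandwich
$$\hat\sigma(H^0_\epsilon)\ \le\ \sigma_V(H)\ \le\ \hat\sigma(H)\qquad\text{for all }H\in\mathcal H_\epsilon.\tag{4}$$

**Remark 1.** Condition (A4)(ii), which VWZ assume and use twice, is not needed. Part (a) does not need (A3) either. It therefore also covers the Hampel-like optimal loss functions in Section 4 of VWZ, for which (A3) may fail.

**Remark 2.** VWZ finish their proof by inferring that the optimal coefficients vanish at $H^0_\epsilon$. That inference requires a unique minimizer or a rule for breaking ties. Inequality (4) involves only the minimum value, so Theorem 1 applies to every choice of minimizers, and also when the infimum in (3) is not attained.

## 3. Particular scales and explicit maxbias

Lemma 1 in the Appendix shows that, under (A2), condition (A4) holds for every initial scale that respects the stochastic order of absolute residuals. This gives the optimality results of VWZ for the usual subclasses.

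**Corollary 1 (MM-, τ- and S-scales).** *Assume (A1)–(A3), and consider competitors whose regression functionals vanish at $H^0_\epsilon$. Then both conclusions of Theorem 1 hold whenever $\hat s$ is an M-scale or an LTS-scale. For fixed loss functions, the MM-, τ- and S-scales have the smallest maxbias among such extended one-step M-scales, one-step M-scales and M-scales, respectively.*

The original proof also yields the two extreme values of the minimized scale (VWZ, Corollary 2). The explosion value plays no part in Theorem 1, but it can be recovered with one more line of inequalities. This is the only place where we use (A4)(ii).

**Corollary 2.** *Assume (A1)–(A4), normalize $\rho(\infty)=1$, and count $H^\infty_\epsilon$ as a member of $\mathcal H_\epsilon$. Suppose that $s_0=\hat s(H^0_\epsilon;\mathbf 0)$ and $s_\infty=\hat s(H^\infty_\epsilon;\mathbf 0)$ are positive and finite. Then, for every $V$ containing $(\mathbf 0,\mathbf 0)$,*
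$$\sigma_V^-(\epsilon)=\sqrt{\frac{(1-\epsilon)g(s_0)}{b}},\qquad\sigma_V^+(\epsilon)=\sqrt{\frac{(1-\epsilon)g(s_\infty)+\epsilon s_\infty^2}{b}}.$$

Neither expression depends on $V$. Under these conditions, τ- and MM-scales built from the same losses therefore have the same maxbias, as VWZ observed.

## 4. Appendix

**Proof of Theorem 1.** By (2), $\hat\sigma(H)$ is one of the values whose infimum is taken in (3). Hence $\sigma_V(H)\le\hat\sigma(H)$ for every $H$. This is the right half of (4), and taking suprema proves (a).

For (b), fix $t\ge0$. By (A2), the function $m\mapsto P(|u-m|\le t)$ is even, and for $m\ge0$ its derivative is $f_0(m+t)-f_0(|m-t|)\le0$. It is therefore largest at $m=0$. Under $H_0$, condition on $\mathbf z$ and take $m=\mathbf x^t\mathbf v$. Since $H\ge(1-\epsilon)H_0$ for every $H\in\mathcal H_\epsilon$, we get
$$P_H(|r(\mathbf v)|>t)\ \ge\ (1-\epsilon)P_{H_0}(|r(\mathbf v)|>t)\ \ge\ (1-\epsilon)P(|u|>t)\ =\ P_{H^0_\epsilon}(|y|>t).\tag{5}$$
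So $|r(\mathbf v)|$ under $H$ is stochastically at least as large as $|y|$ under $H^0_\epsilon$.

Now take any $\mathbf v_1,\mathbf v_2$, and write $s=\hat s(H;\mathbf v_1)$ and $s_0=\hat s(H^0_\epsilon;\mathbf 0)$. By (A4)(i), $s\ge s_0$. We claim that $Q(H;\mathbf v_1,\mathbf v_2)\ge Q(H^0_\epsilon;\mathbf 0,\mathbf 0)$. This is trivial if $s_0=0$ or $s=\infty$. Otherwise,
$$b\,Q^2(H;\mathbf v_1,\mathbf v_2)\ \ge\ s^2E_{H^0_\epsilon}\rho(y/s)\ =\ (1-\epsilon)g(s)\ \ge\ (1-\epsilon)g(s_0)\ =\ b\,Q^2(H^0_\epsilon;\mathbf 0,\mathbf 0).$$
The first inequality follows from (5) and the monotonicity of $\rho$, the second is (A3), and both equalities use $\rho(0)=0$.

By hypothesis, $Q(H^0_\epsilon;\mathbf 0,\mathbf 0)=\hat\sigma(H^0_\epsilon)$, so the claim gives the left half of (4). Taking infima in (4), and using $H^0_\epsilon\in\mathcal H_\epsilon$, we obtain
$$\hat\sigma(H^0_\epsilon)\le\sigma_V^-(\epsilon)\le\sigma^-(\epsilon)\le\hat\sigma(H^0_\epsilon).$$
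These are the equalities in (b). Together with (a), they give $B_V(\epsilon)\le B(\epsilon)$. ∎

### Monotone initial scales

The rest of the Appendix serves only the corollaries. Call $\hat s$ *monotone* if $\hat s(H;\mathbf v)\le\hat s(H';\mathbf v')$ whenever
$$P_H(|r(\mathbf v)|>t)\le P_{H'}(|r(\mathbf v')|>t)\qquad\text{for all }t\ge0.\tag{6}$$

**Lemma 1.** *M-scales and LTS-scales are monotone. Under (A2), every monotone scale satisfies (A4).*

**Proof of Lemma 1.** Suppose that (6) holds. Then $E_H\rho_0(r(\mathbf v)/s)\le E_{H'}\rho_0(r(\mathbf v')/s)$ for all $s>0$, which orders the infima in Example 1. Also $q_{H,\mathbf v}\le q_{H',\mathbf v'}$, which orders the integrals in Example 2.

For a monotone scale, (A4)(i) follows from (5), whose derivation used only (A2). Condition (A4)(ii) follows from
$$P_H(|y|>t)\ \le\ (1-\epsilon)P(|u|>t)+\epsilon\ \le\ P_{H^\infty_\epsilon}(|r(\mathbf v)|>t),\qquad H\in\mathcal H_\epsilon.\tag{7}$$
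Here the first step bounds the contribution of $H^*$ by $\epsilon$, and the second is the middle inequality of (5) with $\epsilon$ added to both sides. ∎

**Proof of Corollary 1.** Lemma 1 supplies (A4)(i), so Theorem 1 applies. The two sets $V$ of Example 3 give the statements on MM- and τ-scales. For the S-scale, (A4)(i) gives the sandwich directly:
$$\hat s\big(H^0_\epsilon;\hat{\boldsymbol\beta}(H^0_\epsilon)\big)=\hat s(H^0_\epsilon;\mathbf 0)\le\inf_{\mathbf v}\hat s(H;\mathbf v)\le\hat s\big(H;\hat{\boldsymbol\beta}(H)\big).$$
Take suprema and infima over $H$ as before. ∎

**Proof of Corollary 2.** The first formula is Theorem 1(b) with $\tilde{\boldsymbol\beta}=\hat{\boldsymbol\beta}\equiv\mathbf 0$. For the second, let $h(s)=(1-\epsilon)g(s)+\epsilon s^2=s^2E_{H^\infty_\epsilon}\rho(y/s)$, with $h(\infty)=\infty$. This function is nondecreasing by (A3). For all $H\in\mathcal H_\epsilon$ and $(\mathbf v_1,\mathbf v_2)\in V$,
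$$b\,Q^2(H;\mathbf 0,\mathbf 0)\le h\big(\hat s(H;\mathbf 0)\big)\le h(s_\infty)\le h\big(\hat s(H^\infty_\epsilon;\mathbf v_1)\big)\le b\,Q^2(H^\infty_\epsilon;\mathbf v_1,\mathbf v_2).$$
The two inner inequalities follow from (A4)(ii). The two outer ones follow from (7), whose middle term is $P_{H^\infty_\epsilon}(|y|>t)$. Hence
$$b\,\sigma_V^2(H)\le h(s_\infty)\le b\,\sigma_V^2(H^\infty_\epsilon).$$
Since $H^\infty_\epsilon\in\mathcal H_\epsilon$, the supremum of $b\,\sigma_V^2(H)$ equals $h(s_\infty)$. ∎

## References

Anderson, T.W., 1955. The integral of a symmetric unimodal function over a symmetric convex set and some probability inequalities. Proceedings of the American Mathematical Society 6, 170–176.

Berrendero, J.R., Mendes, B.V.M., Tyler, D.E., 2007. On the maximum bias functions of MM-estimates and constrained M-estimates of regression. The Annals of Statistics 35, 13–40.

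Berrendero, J.R., Zamar, R.H., 2001. Maximum bias curves for robust regression with non-elliptical regressors. The Annals of Statistics 29, 224–251.

Bickel, P.J., Lehmann, E.L., 1976. Descriptive statistics for nonparametric models. III. Dispersion. The Annals of Statistics 4, 1139–1158.

Huber, P.J., 1964. Robust estimation of a location parameter. The Annals of Mathematical Statistics 35, 73–101.

Martin, R.D., Yohai, V.J., Zamar, R.H., 1989. Min-max bias robust regression. The Annals of Statistics 17, 1608–1630.

Martin, R.D., Zamar, R.H., 1989. Asymptotically min-max bias robust M-estimates of scale for positive random variables. Journal of the American Statistical Association 84, 494–501.

Martin, R.D., Zamar, R.H., 1993. Bias robust estimation of scale. The Annals of Statistics 21, 991–1017.

Rousseeuw, P.J., 1984. Least median of squares regression. Journal of the American Statistical Association 79, 871–880.

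Rousseeuw, P.J., Yohai, V.J., 1984. Robust regression by means of S-estimators. In: Robust and Nonlinear Time Series Analysis, Lecture Notes in Statistics 26. Springer, New York, pp. 256–272.

Van Aelst, S., Willems, G., Zamar, R.H., 2013. Robust and efficient estimation of the residual scale in linear regression. Journal of Multivariate Analysis 116, 278–296.

Yohai, V.J., 1987. High breakdown-point and high efficiency robust estimates for regression. The Annals of Statistics 15, 642–656.

Yohai, V.J., Zamar, R.H., 1988. High breakdown-point estimates of regression by means of the minimization of an efficient scale. Journal of the American Statistical Association 83, 406–413.

Yohai, V.J., Zamar, R.H., 1993. A minimax-bias property of the least α-quantile estimates. The Annals of Statistics 21, 1824–1842.
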